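# Mixed-integer convex QPs beyond bounded treewidth: an approximation trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic programs in bounded variables, some of them discrete, allowing an additive error $\epsilon$ in the scaled objective and constraints. For scalar variables we classify every minor-closed class of sparsity graphs in which the discrete variables are marked. Unless P = NP, a polynomial scheme exists exactly when some marked planar graph is excluded. A fully polynomial scheme exists exactly when some planar graph with all marks on one face is excluded. The underlying algorithm also handles large convex blocks, given a convex solver, and dense data whose cuts have small numerical rank. A variant returns an exactly feasible point that is within $\epsilon$ of every discrete choice that tolerates small changes in the right-hand side.

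## 1 Introduction

Let $x\in\mathbb R^n$ be divided into blocks $x[i]\in\mathbb R^{B_i}$. The problem of interest is

$$
\begin{aligned}
[\mathrm{MIC}]:\quad \min\ \ & x^TQx+c^Tx\\
\text{s.t.}\ \ & a_r^Tx\le b_r\ \text{ or }\ a_r^Tx=b_r, \qquad 1\le r\le m,\\
& x[i]\in K_i\quad\text{for every block } i,
\end{aligned}
$$

where $Q\succeq0$. The linear constraints are called *rows*, and $A$ is their matrix. Each $K_i$ is given as a finite union of compact convex sets, called its *modes*. A block with more than one mode is *discrete*.

An instance is *scalar* if every block is a single variable, so that the modes are intervals. Bounded mixed-binary linear and convex quadratic programs are scalar instances. Let $N\ge 2$ be $n+m$ plus the number of modes.

Bienstock and Chen [3] gave an approximation scheme for convex blocks with indicators when the constraints form a graph of bounded treewidth. They proposed it as an explanation of why such problems can be approximated well in practice. Treewidth, however, charges a continuous variable as much as a discrete one. We ask what structure is needed once convexity is fully used. Our scaling follows [3], with $\|\cdot\|_1$ denoting the sum of the absolute values of all entries.

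**Assumption 1.1.** $K_i\subseteq[-1,1]^{B_i}$ for all $i$, $\ \|a_r\|_1\le1$ for all $r$, and $\|Q\|_1+\|c\|_1\le1$.

**Definition 1.2 ($\epsilon$-solving).** Let $0<\epsilon<1$. An algorithm *$\epsilon$-solves* an instance if it either correctly reports infeasibility or returns a point $x$ with the following properties: every $x[i]$ lies in $K_i$, no row is violated by more than $\epsilon$, and the value of $x$ is at most $\mathrm{OPT}+\epsilon$.

**Definition 1.3 (Rooted graph of an instance).** The *elements* of an instance are its blocks and its rows. They form a set $E$ and partition the coordinates of

$$M=\begin{pmatrix}Q&A^T\\ A&0\end{pmatrix}.$$

The graph $G$ has vertex set $E$. Two elements are adjacent if $M$ has a nonzero entry between them. The *roots* of $G$ are the discrete blocks.

A *rooted minor* is obtained by deleting vertices or edges, turning roots into non-roots, and contracting edges. A contracted edge becomes a root if either end was one. Let $\mathcal P$ be the class of planar rooted graphs. Let $\mathcal O\subset\mathcal P$ consist of those that can be drawn with all roots on the outer face.

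**Theorem 1.4 (Trichotomy).** Let $\mathcal G$ be a class of rooted graphs closed under rooted minors. Consider scalar instances with rational data, of encoding length $L$, whose graph is in $\mathcal G$.

* (a) If $\mathcal O\not\subseteq\mathcal G$, they can be $\epsilon$-solved in time $(L/\epsilon)^{O(1)}$.
* (b) If $\mathcal O\subseteq\mathcal G$ and $\mathcal P\not\subseteq\mathcal G$, they can be $\epsilon$-solved in time $(L/\epsilon)^{O(1/\epsilon)}$, but $\epsilon$-solving is NP-hard for $\epsilon=1/(25N)$.
* (c) If $\mathcal P\subseteq\mathcal G$, then $\epsilon$-solving is NP-hard for $\epsilon=1/4$.

The implied constants depend only on $\mathcal G$. Both hardness results hold for mixed-binary linear feasibility problems.

The algorithms come from two results that make no assumption on minors. The first uses the *$\eta$-width* of Definition 1.9. This parameter measures a cut by its numerical rank, and it only asks that the discrete blocks be separated from each other.

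**Theorem 1.5 (Width).** Let $w$ be the $\eta$-width of an instance of MIC, where $\eta=(\epsilon/(10N^4))^5$. The instance can be $\epsilon$-solved with $(N/\epsilon)^{O(w+1)}$ arithmetic operations and convex programs. Each convex program minimizes a convex quadratic over a product of modes, subject to linear constraints. No decomposition has to be supplied.

The second result says that only a neighborhood of the discrete variables matters.

**Theorem 1.6 (Locality).** Suppose we are given a scalar instance and any set $\Lambda$ of vertices of $G$. Let $R=\lceil16/\epsilon\rceil$. In $G-\Lambda$, take the subgraph induced by the vertices within distance $R+1$ of a root, and let $k$ be its rooted treewidth (Definition 1.10). The instance can be $\epsilon$-solved with $(N/\epsilon)^{O(k+|\Lambda|+1)}$ arithmetic operations and convex QPs.

A discrete choice that nearly satisfies a system of equations may have no feasible completion at all. The next result removes this defect. A *selection* picks one mode for each block. It is *$\delta$-robust* if the rows have a solution in the selected modes for every right-hand side $b'$ with $\|b'-b\|_\infty\le\delta$. Let $\mathrm{OPT}_\delta$ be the least value of a feasible point that lies in a $\delta$-robust selection.

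**Theorem 1.7 (Exact feasibility).** There is an absolute constant $C$ with the following property. Let $0<\delta<1$, and let $w$ be the $\eta$-width of an instance of MIC, where $\eta=(\epsilon\delta/N)^C$. We can either find an exactly feasible point of value at most $\mathrm{OPT}_\delta+\epsilon$, or prove that no selection is $\delta$-robust. This takes $(N/(\epsilon\delta))^{O(w^2+1)}$ arithmetic operations, singular value decompositions, and exactly solved convex programs over the modes with linear matrix inequalities.

Robustness is a conditioning requirement in the spirit of Renegar [21]. It is imposed only on the selection we compete with. Without such a requirement, exact feasibility is hard even at pathwidth one, the case left open in [3].

**Lemma 1.8.** It is NP-hard to decide whether $Ax=b$ has a solution with at most $K$ nonzeros, even if every column of $A$ is supported on two consecutive rows.

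Earlier schemes require small treewidth of the whole problem [3,4]. Theorem 1.5 covers the class of [3]. On that class it does not improve the running time, and it gives $\mathrm{OPT}+\epsilon$ where [3] gives superoptimality. Lower bounds in terms of treewidth, such as [10], allow nonconvexity at every vertex. Exact algorithms that treat continuous and discrete variables differently appear in [8,11], and rank-based widths were used for pure integer programs in [6]. To our knowledge, the classification, and in particular its middle case, is new. It relies on two graph structure theorems, quoted as Theorems 1.12 and 3.7. Other borrowed tools are credited where they are used.

Section 1.1 defines the width parameters and Section 2 gives applications. Section 3 contains the algorithms and Section 4 the hardness proofs. Section 5 lists the notation.

### 1.1 Layouts, width and rooted treewidth

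For $X\subseteq E$, let $M_X$ be the submatrix of $M$ whose row indices belong to $X$ and whose column indices belong to $E\setminus X$. The *$\eta$-rank* of $X$ is the number of singular values of $M_X$ that exceed $\eta$.

**Definition 1.9 (Width).** A *layout* partitions $E$ into *groups*, each containing at most one discrete block, and places the groups at the leaves of a rooted binary tree. For a node $t$, let $X_t$ be the union of the groups below $t$. The *$\eta$-width* of the layout is the largest $\eta$-rank of a set $X_t$. The $\eta$-width of an instance is the minimum over its layouts.

**Definition 1.10 (Rooted treewidth [15]).** The *rooted treewidth* of $G$ is the least $k\ge0$ for which there are a set $U$ containing all roots and a tree-decomposition of $G[U]$ of width at most $k$, such that the neighborhood of each component of $G-U$ lies in a bag.

**Lemma 1.11.** Let $U\subseteq E$ consist of rows and one-variable blocks, and let $G[U]$ have a tree-decomposition of width $k$. Suppose that each component of $G-U$ contains at most one root and has its neighborhood in a bag. Then the $0$-width is at most $k+1$.

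*Proof.* Make a group of each vertex of $U$ and of each component of $G-U$. Attach the group as a leaf to a bag that contains the vertex, or the neighborhood of the component. Make the tree binary by duplicating bags and removing superfluous nodes. For each $t$, some bag meets every edge of $G$ that leaves $X_t$. So the nonzeros of $M_{X_t}$ are covered by $k+1$ of its rows and columns. ∎

**Theorem 1.12 (Hodor, La, Micek and Rambaud [15], based on [17]).** For each $H\in\mathcal O$, the rooted graphs that do not have $H$ as a rooted minor have bounded rooted treewidth.

Theorem 1.4(a) follows from Theorem 1.12, Lemma 1.11 and Theorem 1.5. For scalar instances the algorithm of Theorem 1.5 uses only rational numbers of polynomial length, and its subproblems are convex QPs, which are solvable in polynomial time.

## 2 Applications and Examples

### 2.1 Indicator blocks and truss design

Consider problem QIB of [3], and let $\omega$ be the treewidth of its constraint-block graph. Add to each block its indicator, and an epigraph variable for each constraint in which the block has a quadratic term. The result is an instance of MIC with two modes per block. Lemma 1.11, with $U$ the set of rows, bounds its $0$-width by $\omega+1$. Integer constraints on the indicators hold exactly once $\epsilon$ is less than the reciprocal of their $1$-norm.

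In the truss problem of [3] the rows are equilibrium equations and one cardinality bound. A design that is almost in equilibrium may be unable to carry its load. Call a design *$\delta$-stable* if it remains feasible under all changes of at most $\delta$ to the right-hand sides of those equations that involve an active block.

**Lemma 2.1.** Suppose that a truss problem satisfies Assumption 1.1, that its equations have constraint-block treewidth $\omega$, and that a $\delta$-stable design exists. With $(N/(\epsilon\delta))^{O(\omega^2+1)}$ steps of the kind counted in Theorem 1.7, we can find an exactly feasible design whose value exceeds that of the best $\delta$-stable design by at most $\epsilon$.

*Proof.* Raise the cardinality bound by $1/2$. For each equation $r$ with $b_r=0$, make three changes:

* Add a block $(s_r,y_r)$ with modes $\{(0,1)\}$ and $[-1,1]\times\{0\}$.
* Add $s_r$ to the equation.
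* Add the row $\sum_i z_i\le Ny_r+1/2$, where the sum is over the indicators of the blocks in the equation.

The feasible designs do not change, because $y_r=0$ switches those blocks off and so forces $s_r=0$. After rescaling, a $\delta$-stable design gives an $\Omega(\delta/N)$-robust selection. The $0$-width is at most $2\omega+3$, and Theorem 1.7 applies. ∎

### 2.2 Networks with discrete decisions on a boundary

Suppose that the graph of a scalar instance becomes planar after $s$ given vertices are deleted, such as budget or cardinality rows. Suppose also that the remaining roots lie on $s$ faces. An example is a convex flow model on a square grid with on/off devices along its boundary. Its treewidth has order $\sqrt n$, so the bounds of [3,4] are exponential in $\sqrt n$.

The vertices within distance $R+1$ of $s$ faces induce a graph of treewidth $O(sR)$ [9]. Theorem 1.6 therefore gives polynomial time for fixed $s$ and $\epsilon$.

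Planarity is not always needed. If the roots are pairwise at distance more than $2R+3$ in $G-\Lambda$, then $k=0$ in Theorem 1.6, whatever the rest of the graph is.

### 2.3 Dense objectives

Consider cardinality-constrained portfolio selection with $m$ rows in total, where $Q$ is a diagonal matrix plus a matrix of rank $h$. Its $0$-width is at most $h+m$. Theorems 1.5 and 1.7 apply to $Q$ itself, so the factorization assumed in [3] is not needed.

Small exact rank is not needed either. Sparse deconvolution of an ideal low-pass filter minimizes $x^TQx+c^Tx$ over $x\in[-1,1]^n$ with $\|x\|_0\le K$. Up to scaling, $Q_{ij}=\sin(\theta(i-j))/(i-j)$ and $Q_{ii}=\theta$, where $0<\theta<\pi$.

**Lemma 2.2.** Scaled as in Assumption 1.1, this problem can be $\epsilon$-solved in $2^{O(\log n\,\log^2(n/\epsilon))}$ operations, with the cardinality bound met exactly.

*Proof.* Arrange the blocks along a path in their natural order. It suffices to bound the numerical rank of $(Q_{ij})_{i\le k<j}$, which is a standard estimate (compare [2]).

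For $2^p\le j-k<2^{p+1}$, expand $1/(j-i)$ in powers of $(j-j_0)/(j_0-i)$, where $j_0=k+3\cdot2^{p-1}$. This ratio has absolute value at most $1/3$, and each term of the expansion has rank one. The matrix of sines has rank at most two. So the $\eta$-width is $O(\log n\,\log(n/\eta))$. Apply Theorem 1.5 with tolerance $\epsilon/(2n)$. ∎

## 3 Algorithm

Throughout, $0<\nu\le1/(2N)$ is a rational working precision. For a matrix, $\|\cdot\|$ is the spectral norm. We use the following result twice.

**Lemma 3.1 (Goreinov and Tyrtyshnikov [12]).** Let $F$ have at most $w$ singular values above $\eta$. Let $F[J,J']$ have the largest absolute determinant among the submatrices of order $p=\min\{w,\operatorname{rank}F\}$, and put $Z=F[\cdot,J']\,F[J,J']^{-1}$. Then the entries of $Z$ have absolute value at most $1$, and those of $F-Z\,F[J,\cdot]$ have absolute value at most $(p+1)\eta$.

### 3.1 Finding a layout

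Numerical rank is not submodular, so we replace it by

$$f(X)=\log_{1/\nu}\det\bigl(I+\nu^{-4}M_XM_X^T\bigr).$$

This function is nonnegative, and it satisfies $f(\emptyset)=0$ and $f(X)=f(E\setminus X)$. It is also submodular, as is known for Gaussian cut capacities [19]. Indeed, the determinant above is the principal minor, on both copies of $X$, of the positive definite matrix

$$\begin{pmatrix}I&\nu^{-2}M\\ \nu^{-2}M&I+\nu^{-4}M^2\end{pmatrix},$$

and logarithms of principal minors are submodular.

In particular, $f(X\cap Y)$ and $f(X\cup Y)$ are at most $f(X)+f(Y)$. Since $X\setminus Y=(X\cup Y)\cap(E\setminus Y)$, we also have

$$f(X\cap Y)+f(X\setminus Y)\le f(X\cap Y)+f(X\cup Y)+f(Y)\le f(X)+2f(Y).\tag{1}$$

We have $\|M\|\le2N$. So every singular value of $M_X$ contributes at most $7$ to $f(X)$. A singular value above $\nu$ contributes at least $2$, and one that is at most $\nu^3$ contributes at most $\nu^2$. Hence

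$$2\,(\nu\text{-rank of }X)\ \le\ f(X)\ \le\ 7\,(\nu^3\text{-rank of }X)+1.\tag{2}$$

**Lemma 3.2.** If an instance has $\nu^5$-width at most $w$, then a layout of $\nu$-width $O(w+1)$ can be found in $N^{O(w+1)}$ operations.

*Proof.* We split sets from the top down, as in [18]. Cuts of low rank are described by digraphs, in the manner of [5]. Put $k=7w+1$.

A *seed* is a pair $J,J'$ of index sets of equal size at most $w$, possibly empty, with $M[J,J']$ nonsingular. Given a seed, form

$$\Delta=M-M[\cdot,J']\,M[J,J']^{-1}M[J,\cdot].$$

Draw an arc from element $e$ to element $e'$ if $\Delta[e,e']$ has an entry of absolute value above $\nu^4$. List the strong components $D_1,\dots,D_p$ so that no arc leaves any prefix $D_1\cup\dots\cup D_s$.

Each prefix has $\nu^3$-rank at most $w$, and so has $f\le k$ by (2). Consequently $f(D_s)\le2k$ for all $s$.

Conversely, let $Y$ be a side of a cut in a fixed optimal layout. Then $f(Y)\le k$. Lemma 3.1, applied to $M_Y$, gives a seed for which no arc leaves $Y$. For this *seed of $Y$*, every $D_s$ lies inside $Y$ or outside $Y$.

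*Claim.* Suppose that $X$ contains at least two discrete blocks and $f(X)\le16k$. Then some seed splits $X$ into at least two nonempty parts $X\cap D_s$, each of which has $f\le16k$ or contains at most one discrete block.

If $f(X)\le14k$, use the seed of any $Y$ that separates two discrete blocks of $X$. Every part has $f\le14k+2k$. From now on let $f(X)>14k$.

Suppose that some $Y$ has $f(X\cap Y)\ge4k$ and $f(X\setminus Y)\ge4k$. Both sets are then nonempty, and by (1) both have $f\le f(X)-2k$. The seed of $Y$ gives parts with $f\le f(X)$.

Otherwise, every edge of the optimal tree has a side $Y$ with $f(X\cap Y)<4k$. Direct each edge away from such a side, and take a sink. If the sink were an internal node, we would get $f(X)<12k$. So it is a leaf, and its group $P$ satisfies $f(X\setminus P)<4k$. It follows that $X\cap P\ne\emptyset$. Also $X\setminus P\neq\emptyset$, since $P$ has at most one discrete block. For the seed of $P$, the parts inside $P$ have at most one discrete block and the other parts have $f<6k$. This proves the claim.

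Start with $X=E$ and try all seeds. Split $X$ as in the claim, joining the parts one at a time in the order of the list. Then recurse on the parts that have two or more discrete blocks. There are fewer than $N$ splits. Every set in the resulting layout has $f\le18k$, and hence $\nu$-rank at most $9k$ by (2). ∎

**Comment.** If $w$ is unknown, try $w=0,1,2,\dots$ until the procedure succeeds. Each test on $f$ compares a determinant with a power of $\nu$, so no logarithms are computed.

### 3.2 Dynamic programming over a layout

Fix a layout of $\nu$-width $w'$. As in [3], we enumerate rounded descriptions, called sketches, of how each subtree interacts with the rest of the problem.

For $x\in[-1,1]^n$ let $\xi=(x,0)$, so that $M\xi=(Qx,Ax)$. For a vector $v$, let $v^X$ be $v$ with its coordinates outside $X$ set to zero. The *flux* of $x$ across $X$ is

$$u(X)=M\xi^X-(M\xi)^X.$$

Flux is additive over disjoint sets, and $u(E)=0$. Put $\rho=2N^2\nu$.

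**Lemma 3.3.** For each node $t$ we can list at most $(3/\nu)^{2w'}$ vectors, called *sketches*, such that every flux $u(X_t)$ is within $\rho$ of a sketch in the maximum norm.

*Proof.* Let $X=X_t$. Outside $X$, the flux equals $M_X^T$ times a subvector of $\xi$. Inside $X$, it equals $-M_X$ times a subvector of $\xi$. Write either product as $F\xi'$. Its entries lie in $[-1,1]$ by Assumption 1.1.

Find the submatrix of Lemma 3.1 by enumeration. Then $F\xi'$ is within $N^2\nu$ of $Z(F[J,\cdot]\xi')$. Round the at most $w'$ entries of $F[J,\cdot]\xi'$ toward zero to multiples of $\nu$. This adds an error of at most $N\nu$. ∎

At the top node we use only the sketch $0$.

**Leaves.** Let $t$ be a leaf with group $P$, and let $u_P$ be a sketch. The vector $g_P=M\xi^P-u_P$ depends only on the variables of $P$. Define $V_t(u_P)$ as the value of

$$
\begin{aligned}
\min\ \ &\textstyle\sum_{j\text{ in }P}x_j\bigl((g_P)_j+c_j\bigr)\\
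\text{s.t.}\ \ &|(g_P)_a|\le\rho&&\text{for each coordinate $a$ outside }P,\\
&(g_P)_r\le b_r+\rho&&\text{for each row }r\in P,\\
&(g_P)_r\ge b_r-\rho&&\text{for each equation }r\in P,\\
&x[i]\in K_i&&\text{for each block }i\in P.
\end{aligned}\tag{3}
$$

The quadratic part of the objective is a principal submatrix of $Q$, and $P$ contains at most one discrete block. So (3) amounts to one convex program per mode.

**Internal nodes.** If $t$ has children $p$ and $q$, put

$$V_t(u)=\min\{V_p(u')+V_q(u'')\ :\ \|u'+u''-u\|_\infty\le3\rho\}.\tag{4}$$

Let $V$ be the value at the top node.

**Lemma 3.4.**

* (a) If $x$ is feasible, then $V$ is at most the value of $x$ plus $N\rho$.
* (b) If $V<\infty$, then the leaf solutions that attain $V$ form a point of value at most $V+4N^2\rho$ that violates no row by more than $5N\rho$.

*Proof.* (a) At each node take a sketch within $\rho$ of the flux of $x$. By additivity, these sketches are allowed in (4). At a leaf, $g_P$ is within $\rho$ of $(M\xi)^P$. So the constraints of (3) hold, and the leaf objectives add up to the value of $x$ with error at most $N\rho$.

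(b) Adding the conditions in (4) gives $\|\sum_Pu_P\|_\infty\le3N\rho$. We also have $M\xi=\sum_P(g_P+u_P)$. If coordinate $a$ belongs to $P$, then every other group $P'$ has $|(g_{P'})_a|\le\rho$. Hence

$$|(M\xi)_a-(g_P)_a|\le4N\rho.$$

For row coordinates this bounds the violation. For variable coordinates it bounds the error in the objective. ∎

*Proof of Theorem 1.5.* Take $\nu=\epsilon/(10N^4)$, so that $5N^2\rho=\epsilon$. Apply Lemmas 3.2, 3.3 and 3.4. ∎

### 3.3 Exact feasibility

We may assume that all rows are equations. First drop every inequality with $b_r>1$. Replace each remaining inequality by $(a_r^Tx+3s_r)/4=b_r/4$, with a new variable $s_r\in[0,1]$ placed in the group of the row. This divides $\delta$ by four and does not increase the width. If no rows remain, Theorem 1.5 suffices.

The dynamic program will now choose a point together with a certificate that its errors can be repaired. Let $\Gamma=\operatorname{diag}(\Gamma_i)\succeq0$ be block diagonal. Call $(x,\Gamma)$ *admissible* if each block $i$ has a mode that contains all the points $x[i]\pm\Gamma_ie_j$, $j\in B_i$. For a fixed selection this is a convex condition. It implies that the entries of $\Gamma$ lie in $[-1,1]$.

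Put $\mu=\epsilon/7$ and $\sigma=\mu^2\delta^2/N^3$.

**Lemma 3.5.**

* (a) Let $x^*$ be feasible and lie in a $\delta$-robust selection. Then some admissible pair satisfies $Ax=b$, $\ \|x-x^*\|_\infty\le2\mu$ and $A\Gamma A^T\succeq\sigma I$.
* (b) Let $(x,\Gamma)$ be admissible, with $A\Gamma A^T\succeq\frac\sigma2I$ and $\|Ax-b\|_\infty\le\mu\sigma/(2N)$. Then we can compute a feasible point within $\mu$ of $x$ in the maximum norm.

*Proof.* (a) Choose points $x^{r+}$ and $x^{r-}$ in the selected modes with $Ax^{r\pm}=b\pm\delta e_r$. Set

$$x=(1-\mu)x^*+\frac\mu{2m}\sum_r(x^{r+}+x^{r-}),\qquad y^r=\frac\mu{2m}(x^{r+}-x^{r-}),\qquad \Gamma_i=\sum_ry^r[i]\,y^r[i]^T.$$

The points $x\pm y^r$ are convex combinations of points in the selected modes. We have $\Gamma_ie_j=\sum_ry^r_j\,y^r[i]$ and $\sum_r|y^r_j|\le1$, so the pair is admissible. By Cauchy–Schwarz, $\Gamma\succeq\frac1n\sum_ry^r(y^r)^T$. Since $Ay^r=(\mu\delta/m)e_r$, it follows that $A\Gamma A^T\succeq\sigma I$.

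(b) Let $v=A^T(A\Gamma A^T)^{-1}(b-Ax)$. Then $\|v\|_1\le(2m/\sigma)\|b-Ax\|_\infty\le\mu$. The point $x+\Gamma v$ satisfies the equations and is within $\mu$ of $x$. Each of its blocks is a convex combination of the points $x[i]\pm\Gamma_ie_j$. ∎

It remains to enforce the matrix inequality along the tree. Fix a layout of $\nu$-width $w'$.

**Compression.** We first make the ranks exact, as is done for hierarchical matrices [23]. A cut $(X,E\setminus X)$ of the layout determines two off-diagonal submatrices of $A$. Going through the cuts one at a time, replace both submatrices by their best approximations of rank at most $w'$.

Such a step increases no singular value of a submatrix that belongs to another cut. To see this, name the sides so that the other cut is $(X',E\setminus X')$ with $X'\subseteq X$. Truncating $A[X,E\setminus X]$ multiplies it on the right by an orthogonal projector $\Pi$. This multiplies $A[X',E\setminus X']$ on the right by $\operatorname{diag}(I,\Pi)$ and leaves $A[E\setminus X',X']$ unchanged. The other truncation acts in the same way from the left.

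So each truncation changes the matrix by at most $\nu$. We obtain $\tilde A$ with $\|\tilde A-A\|\le4N\nu$ in which all these submatrices have rank at most $w'$. For every admissible pair,

$$\|\tilde A\Gamma\tilde A^T-A\Gamma A^T\|=O(N^3\nu).\tag{5}$$

**Splitting the inequality.** The next step is a version of the decomposition in [1]. Let $\tilde A_i$ be the columns of block $i$. For $X\subseteq E$ define

$$S_X=\sum_{\text{blocks }i\in X}\tilde A_i\Gamma_i\tilde A_i^T-\frac{3\sigma}4\sum_{\text{rows }r\in X}e_re_r^T,$$

$$L_X=\{y\in\mathbb R^m:\ y_r=0\text{ for rows }r\notin X,\ \ \tilde A_i^Ty=0\text{ for blocks }i\notin X\}.$$

Then $\|S_X\|=O(N^2)$, and $S_{E\setminus X}$ vanishes on $L_X$. Let $W_X=(L_X+L_{E\setminus X})^\perp$. This space does not depend on $\Gamma$. For $X=X_t$, the rank bounds give $\dim W_X\le2w'$.

**Lemma 3.6.** If $S_E\succeq0$, then there are symmetric matrices $H_X$, of norm $O(N^2)$ and with range in $W_X$, such that

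$$H_E=0,\qquad H_X\preceq S_X,\qquad H_{X\cup Y}\preceq H_X+H_Y\ \text{ for disjoint }X,Y.$$

*Proof.* Write $S(y)$ for $y^TSy$, and set

$$H_X(y)=\min_{y'\in L_X}S_X(y+y')=\min_{y'\in L_X}S_E(y+y')-S_{E\setminus X}(y).$$

The second expression shows that the minimum exists and is a quadratic form. The two expressions give $-S_{E\setminus X}\preceq H_X\preceq S_X$. The form is invariant under translation by $L_X$ and by $L_{E\setminus X}$, so its range lies in $W_X$. Since $L_E=\mathbb R^m$, we have $H_E=0$.

For the last property, note that $L_X+L_Y\subseteq L_{X\cup Y}$, that $S_X$ vanishes on $L_Y$, and that $S_Y$ vanishes on $L_X$. ∎

*Proof of Theorem 1.7.* Take $\nu=(\epsilon\delta/N)^{C'}$ for a large absolute constant $C'$, and find a layout by Lemma 3.2.

Extend each sketch at $t$ by a matrix $H$. It is taken from a $\nu$-net of the symmetric matrices that have range in $W_{X_t}$ and obey the norm bound of Lemma 3.6. The net has $(N/\nu)^{O(w'^2)}$ members. At the top node use $H=0$. Change the dynamic program in two places:

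* In (3), add the variables $\Gamma_i$ for $i\in P$, the admissibility condition, and the constraint $S_P\succeq H-\nu I$.
* In (4), also require $H'+H''\succeq H-3\nu I$.

Suppose that $x^*$ attains $\mathrm{OPT}_\delta$, and take the pair given by Lemma 3.5(a). By (5) it has $S_E\succeq0$. Rounding its fluxes and the matrices of Lemma 3.6 gives sketches that satisfy all the conditions. The objective is $2$-Lipschitz in the maximum norm, so $V\le\mathrm{OPT}_\delta+4\mu+N\rho$. In particular, $V=\infty$ proves that no selection is $\delta$-robust.

Now suppose that $V<\infty$. Adding the matrix inequalities over the tree gives $S_E\succeq-4N\nu I$ for the computed pair. By (5), this pair has $A\Gamma A^T\succeq\frac\sigma2I$. Its residual is at most $5N\rho\le\mu\sigma/(2N)$ by Lemma 3.4(b). Lemma 3.5(b) then gives a feasible point of value at most

$$V+4N^2\rho+2\mu\ \le\ \mathrm{OPT}_\delta+6\mu+5N^2\rho\ \le\ \mathrm{OPT}_\delta+\epsilon.\qquad∎$$

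### 3.4 Localization

We now turn to scalar instances, with $R=\lceil16/\epsilon\rceil$. The idea is to solve the part near the roots and the part far from them almost independently. We then pass gradually from one solution to the other.

A *grading* consists of three things:

* a function $d:E\to\{0,\dots,R+2\}$ that vanishes on the roots;
* a partition of $\{d>0\}$ into *regions*;
* for each region $F$, a set $\Lambda_F\subseteq\{d=0\}$ of *apices*.

We require that every edge $uv$ with $v\in F$ and $u\notin\Lambda_F$ satisfy

$$u\in F\cup\{d=0\}\qquad\text{and}\qquad|d(u)-d(v)|\le1.\tag{6}$$

The *core* is obtained from $G$ by deleting the vertices with $d=R+2$ and turning each $\Lambda_F$ into a clique of roots.

**Localization Lemma.** Given a grading whose core has rooted treewidth $k$, we can $\epsilon$-solve the instance with $(N/\epsilon)^{O(k+1)}$ operations and convex QPs.

*Proof.* We build a surrogate instance. For each vertex $v$, let $s_v$ be the point of $[0,1]$ nearest to $(d(v)-1)/R$. Put

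$$\alpha_v=2\arctan s_v,\qquad\phi_v=\cos\alpha_v,\qquad\psi_v=\sin\alpha_v.$$

The numbers $\phi_v$ and $\psi_v$ are rational. We have $\psi_v=0$ when $d(v)\le1$, and $\phi_v=0$ when $d(v)\ge R+1$. Along an edge that satisfies (6), the angle changes by at most $2/R$.

*Variables.* Variable $j$ has a *near* copy $x_j$ if $d(j)\le R+1$, and a *far* copy $y_j$ if $d(j)\ge1$. Both have the original domain. If only one copy exists, both symbols refer to it. Put

$$\bar x_j=\phi_j^2x_j+\psi_j^2y_j,\qquad \hat x_j=\phi_j\psi_j(x_j-y_j).$$

Roots have only one copy, so $\bar x_j$ always lies in the domain of variable $j$.

*Rows.* A row with $d(r)=0$ is imposed on $\bar x$. A row with $1\le d(r)\le R$ has a near copy, imposed on $x$. A row with $d(r)\ge2$ has a far copy, imposed on $y$.

For $d(r)\ge1$ we have

$$\bigl|a_r^T\bar x-\phi_r^2\,a_r^Tx-\psi_r^2\,a_r^Ty\bigr|\le\sum_j|a_{rj}|\,|\phi_j^2-\phi_r^2|\,|x_j-y_j|\le4/R,\tag{7}$$

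because $x_j=y_j$ for apices and (6) covers the other neighbors of $r$. Whenever $\phi_r$ or $\psi_r$ is nonzero, the corresponding copy of the row exists.

*Objective.* Following the localization formula for Schrödinger operators [7], start from the convex function

$$\bar x^TQ\bar x+\hat x^TQ\hat x+c^T\bar x.$$

The product of a near copy $x_i$ and a far copy $y_j$ has coefficient $2q_{ij}$, where

$$q_{ij}=Q_{ij}\,(\phi_i^2\psi_j^2-\phi_i\psi_i\phi_j\psi_j)=Q_{ij}\,\phi_i\psi_j\sin(\alpha_j-\alpha_i).$$

Unless $i$ is an apex of the region of $j$, we have $|q_{ij}|\le2|Q_{ij}|/R$. In that case we cancel the product by adding $|q_{ij}|\,(x_i-\operatorname{sgn}(q_{ij})\,y_j)^2$. The added terms are convex and nonnegative, and their sum is at most $8/R$.

The surrogate objective is at least the original objective at $\bar x$. Conversely, set both copies equal to a feasible point of the original instance. This gives a feasible point of the surrogate, with $\hat x=0$. So the surrogate optimum is at most $\mathrm{OPT}+8/R$.

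*Width.* The near copies and the rows with $d=0$ induce a subgraph of the core. The far copies from a region $F$ include no root, and all their other neighbors are in $\Lambda_F$. As a clique of roots of the core, $\Lambda_F$ lies in a bag. Hence the surrogate has rooted treewidth at most $k$, and $0$-width at most $k+1$ by Lemma 1.11.

After its objective is divided by three, the surrogate satisfies Assumption 1.1. Apply Theorem 1.5 with tolerance $\epsilon/6$. If the surrogate is infeasible, so is the original instance. Otherwise return $\bar x$. By (7), it violates no row by more than $\epsilon/6+4/R\le\epsilon$. Its value is at most $\mathrm{OPT}+8/R+\epsilon/2\le\mathrm{OPT}+\epsilon$. ∎

*Proof of Theorem 1.6.* Put $d=0$ on $\Lambda$. Elsewhere, let $d$ be the distance from the roots in $G-\Lambda$, truncated at $R+2$. Use a single region, with apex set $\Lambda$. Adding $\Lambda$ to every bag shows that the core has rooted treewidth at most $k+|\Lambda|$. ∎

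### 3.5 Excluding a planar rooted graph

Consider a tree-decomposition with bags $\beta(\tau)$. An *adhesion set* is the intersection of two adjacent bags. The *torso* at $\tau$ is $G[\beta(\tau)]$ with each adhesion set at $\tau$ made into a clique.

A vertex of the torso is *marked* in two cases. Either it is a root, or it lies in the adhesion set of a branch at $\tau$ whose bags contain a root outside $\beta(\tau)$.

A graph is *$a$-nearly embedded* if it is the union of a graph $G_0$, drawn in a surface of Euler genus at most $a$, and at most $a$ disjoint *vortices*. A vortex meets $G_0$ in vertices $v_1,\dots,v_p$ that appear in this order on a face. It has a path-decomposition of width at most $a$ whose $i$-th bag contains $v_i$.

**Theorem 3.7 (Protopapas, Thilikos and Wiederrecht [20]; polynomial bounds in [13]).** For every $t$ there is an $a$ with the following property. Suppose that the $t\times t$ grid in which every vertex is a root is not a rooted minor of $G$. Then $G$ has a tree-decomposition, with adhesion sets of size at most $a$, in which every node $\tau$ is of one of two types.

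1. It is a leaf, and all roots in its bag lie in the bag of its neighbor.
2. There is a set $\Lambda_\tau$ of at most $a$ vertices such that the torso minus $\Lambda_\tau$ is $a$-nearly embedded, with all its marked vertices in vortices.

For fixed $t$, the decomposition and the sets $\Lambda_\tau$ can be found in polynomial time.

*Proof of the algorithmic part of Theorem 1.4(b).* Every planar graph is a minor of a grid. So $\mathcal P\not\subseteq\mathcal G$ implies that Theorem 3.7 applies for some fixed $t$. If there are at most $a$ roots, the rooted treewidth is bounded and Theorem 1.5 suffices. Assume that there are more.

*Pruning.* Delete the nodes of type 1. Then repeatedly delete any leaf whose roots all lie in the bag of its neighbor. Let $T_0$ be the remaining tree, and let $V_0$ be the union of its bags. Torsos and marks still refer to the original decomposition. We have three facts.

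* $V_0$ contains all roots, and every node of $T_0$ has type 2.
* Every adhesion set of $T_0$ is marked in both of its torsos. Indeed, each side contains a leaf of $T_0$ with a root that is in no other bag of $T_0$. Consequently, an unmarked vertex lies in only one bag of $T_0$.
* Each component $D$ of $G-V_0$ lies in one deleted subtree, attached at some node $\tau(D)\in T_0$. Its neighborhood is a clique of the torso at $\tau(D)$.

*The grading.* Let $\tau\in T_0$, and let $v$ be an unmarked vertex of $\beta(\tau)\setminus\Lambda_\tau$. Let $d(v)$ be its distance from the marked vertices in the torso minus $\Lambda_\tau$, truncated at $R+2$. Put $d=0$ on the rest of $V_0$. On a component $D$ of $G-V_0$, let $d$ be constant and equal to its maximum over the neighbors of $D$, or zero if there are none.

The region $F_\tau$ consists of the vertices with $d>0$ that lie in $\beta(\tau)$ or in a component $D$ with $\tau(D)=\tau$. Its apex set is $\Lambda_\tau$.

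Condition (6) holds for edges inside $\beta(\tau)$ because $d$ is a truncated distance. It holds for edges that meet a component $D$ because $d$ is constant on $D$ and the neighborhood of $D$ is a clique of the torso. No other edge meets $F_\tau$.

*The core.* Fix $\tau\in T_0$. We bound the treewidth of the part of its torso where $d\le R+1$, arguing as in [14]. Outside $\Lambda_\tau$, this part is within distance $R+1$ of the vortices.

In the face of each vortex, add to $G_0$ the path $v_1\cdots v_p$ and a hub adjacent to every $v_i$. The vertices within distance $R+2$ of the hubs induce a graph of bounded genus whose components have diameter $O(aR)$. By [9], this graph has treewidth $O(R)$ for fixed $a$.

In a decomposition of that width, replace each $v_i$ by its vortex bag, and add $\Lambda_\tau$ to all bags. The $v_i$ whose vortex bags contain a given vertex form a subpath, so the result is again a tree-decomposition. Its width is $O(R)$. Restrict it to the vertices of the torso with $d\le R+1$.

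The adhesion sets of $T_0$ are cliques on which $d=0$, so these decompositions can be glued along them. This gives a decomposition of the core restricted to $U=V_0\cap\{d\le R+1\}$. The rest of the core consists of the components $D$ with $d\le R+1$. The neighborhood of such a component is a torso clique inside $U$, so it lies in a bag.

Hence the core has rooted treewidth $O(R)=O(1/\epsilon)$. The Localization Lemma completes the proof. ∎

## 4 NP-hardness

The next two lemmas complete the proof of Theorem 1.4. In both, the objective is zero.

**Lemma 4.1.** For mixed-binary linear instances with graph in $\mathcal O$, $\epsilon$-solving is NP-hard for $\epsilon=1/(25N)$.

*Proof.* We reduce from positive 1-in-3 SAT [22]: find binary $z_j$ such that the three variables of each clause add up to $1$.

Place the variables on one horizontal line and the clauses on a lower one. Draw the incidences as straight segments, with no three crossing at a point. The crossings cut each segment into pieces. The top piece carries $z_j$, and every other piece carries a new continuous variable in $[0,1]$. Each clause row is imposed on the three bottom pieces.

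Consider a crossing with incoming variables $p,q$ and corresponding outgoing variables $p',q'$. Add a variable $s\in[0,1]$ and the rows

$$p+q=2s,\qquad p'+q=2s,\qquad p+q'=2s.$$

This is a linear form of the familiar crossover built from three exclusive-or gates. To draw it, put $s$ in the center. Around $s$, take the path that visits the third row, $p$, the first row, $q$ and the second row, in this order. Attach $q'$ and $p'$ to the two ends of the path. The gadget then lies in a disc, with $p,q,p',q'$ in this order on the boundary. So the whole graph is planar, and its roots $z_j$ are on the outer face.

A satisfying assignment extends to an exactly feasible point. Conversely, scale each row to $1$-norm one, and consider a point that violates no row by more than $\epsilon$. At each crossing, $|p'-p|\le8\epsilon$ and $|q'-q|\le8\epsilon$. There are at most $N/3$ crossings. So the three binary variables of each clause add up to a number within $(3+8N)\epsilon<1$ of $1$, and hence to exactly $1$. ∎

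**Lemma 4.2.** For binary linear instances with graph in $\mathcal P$, $\epsilon$-solving is NP-hard for $\epsilon=1/4$.

*Proof.* Take an instance of planar 3-SAT [16]. Write each clause as the requirement that its literals add up to at least $1$, and divide this row by three. A binary point that falsifies the clause violates the row by $1/3$. ∎

*Proof of Lemma 1.8.* We reduce from PARTITION: given positive integers $a_1,\dots,a_n$, decide whether some signed sum $\sum\pm a_i$ vanishes.

Use rows $0,\dots,2n$. The columns are $e_{r-1}+e_r$ and $e_{r-1}-e_r$ for $1\le r\le2n$. Let $K=2n$ and

$$b_{2i}=2^i\ \ (0\le i<n),\qquad b_{2i-1}=2^{n+1}a_i\ \ (1\le i\le n),\qquad b_{2n}=2^n-1.$$

Suppose that a solution uses at most $2n$ columns, and view these as edges on the $2n+1$ rows. Some component is a tree. It is an interval of rows with exactly one column between consecutive rows. Some vector that is $\pm1$ on this interval and zero elsewhere is orthogonal to all the columns used. So a signed sum of $b$ over the interval vanishes.

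This cannot happen on a proper interval. Such an interval contains at most one of the two end rows, so exactly one of its entries has the least $2$-adic valuation. Hence the interval consists of all the rows. The even-indexed entries add up to less than $2^{n+1}$, so a signed sum of the $a_i$ vanishes.

Conversely, suppose that a signed sum of the $a_i$ vanishes. Since $\sum_{i<n}2^i=2^n-1$, its signs extend to a vector $y\in\{\pm1\}^{2n+1}$ with $y^Tb=0$. Between each two consecutive rows, choose the column that is orthogonal to $y$. These $2n$ columns are independent, so they span $y^\perp$, which contains $b$. ∎

Two quantitative questions remain. We do not know whether the exponent $w^2$ in Theorem 1.7 can be lowered to $w$. We also do not know whether the exponent of $L$ in Theorem 1.4(b) can be made independent of $\epsilon$.

## 5 Glossary

* **Core, grading, region, apex.** Defined at the start of Section 3.4.
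* **$E$, $G$, $M$.** The elements, the rooted graph and the coupling matrix. Definition 1.3.
* **$f$.** The submodular substitute for numerical rank. Section 3.1.
* **Flux, sketch.** The interaction across a cut, and a rounded value of it. Section 3.2.
* **Group, layout, $X_t$, $\eta$-width.** Definition 1.9.
* **$M_X$.** The submatrix of $M$ between $X$ and its complement.
* **Mode.** One of the convex sets whose union is $K_i$.
* **$N$.** The number of variables, rows and modes.
* **$\nu$, $\rho$.** The working precision, and the sketch error $2N^2\nu$.
* **$R$.** The localization radius $\lceil16/\epsilon\rceil$.
* **Root.** A discrete block, viewed as a vertex of $G$.
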